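\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\LL}{\mathbb L^2}
\newcommand{\cc}{\mathfrak c}
\newcommand{\bl}{\mathbf l}
\newcommand{\bu}{\mathbf u}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title[Noise-Induced Trend in Reflected Fractional SDE]{Noise-Induced Trend in Reflected Fractional SDE: a Porous Medium Limit for Ordered Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}
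\keywords{Trend; Skorokhod reflection problem; Sweeping process; Fractional Brownian motion; Hydrodynamic limit; Porous medium equation}

\begin{abstract}
We identify the trend, as $N\to\infty$, of $N$ particles kept in order between two Lipschitz moving walls by normal reflection. The particles have a Lipschitz drift and a convergent initial configuration, and they are driven by independent fractional Brownian motions of index $H$ and amplitude $\varepsilon_N$. If $H<3/4$ and $\varepsilon_N=N^{2H-1}$, their limit density solves a nonlinear diffusion equation of exponent $1/H-1$: a porous medium equation for $H<1/2$, although the noise vanishes, and a fast diffusion equation for $H>1/2$. The same holds at $H=3/4$ after a logarithmic correction of $\varepsilon_N$. If $H>3/4$, the trend is the noiseless one whenever $\varepsilon_N=o(\sqrt N)$.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
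Fix $T>0$ and $N\ge3$. We study the Skorokhod reflection problem in $\R^N$
\begin{equation}\label{main}
\left\{
\begin{array}{l}
X^N(t)=X^N(0)+\displaystyle\int_0^tb(X^N(s))ds+\varepsilon_NB(t)+Y^N(t)\\[2mm]
-\dot Y^N(t)\in\mathcal N_{C_N(t)}(X^N(t))\quad|DY^N|\text{-a.e.},\quad Y^N(0)=0
\end{array}
\right.;\ t\in[0,T],
\end{equation}
in the moving convex set
\[
C_N(t):=\{x\in\R^N:\bl(t)\le x_1\le\dots\le x_N\le\bu(t)\}.
\]
The walls $\bl<\bu$ and the drift $b:\R\to\R$ are Lipschitz continuous, $b$ acts on each coordinate, and $\varepsilon_N>0$. The coordinates of $B$ are independent standard fractional Brownian motions of Hurst index $H\in\,]0,1[$. The process $Y^N$ is continuous with finite variation, $\dot Y^N$ is the density of $DY^N$ with respect to $|DY^N|$, and $\mathcal N$ denotes the normal cone. Problem (\ref{main}) describes $N$ particles in single file between two pistons. A particle moves freely until it meets a neighbour or a piston, and it is then pushed just enough to prevent a crossing.

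With one particle and $H>1/2$, this is the model of Marie \cite{M}, who extended the small noise results of Kutoyants \cite{K} and of Mishra and Prakasa Rao \cite{MP} to reflected equations. The \emph{trend} estimated in \cite{M} is given by the noiseless sweeping process, to which the solution converges as the noise vanishes. For Brownian noise in a fixed dimension, see Bernicot and Venel \cite{BV}. We ask what the trend is when the dimension grows. Collisions then become so frequent that the reflection can turn a vanishing noise into a force of order one.

A scaling argument suggests an answer. With a noise of amplitude $1$, particles at distance $r$ meet after a time of order $r^{1/H}$ and exchange a push of order $r$. The pressure should therefore be proportional to $r^{-m}$, where
\[
m:=\frac1H-1,
\]
and the density of particles should solve
\begin{equation}\label{pme}
\partial_t\rho=a\,\partial_\xi^2(\rho^m)-\partial_\xi(b\rho),\qquad\bl(t)<\xi<\bu(t),
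\end{equation}
with no flux through the walls. This argument takes for granted that the pressure stays bounded as the number of particles grows at fixed density. We prove that this is the case exactly when $H<3/4$. More precisely, let $\kappa_N$ be the mean reflection force between neighbours for $N$ particles on a ring of length $N$, with noise of amplitude $1$. By Theorem \ref{thm_pressure}, $\kappa_N$ has a limit $\kappa\in\,]0,\infty[$ if $H<3/4$, lies between two positive powers of $\log N$ if $H=3/4$, and is of order $N^{2-3/(2H)}$ if $H>3/4$.

Our main result, Theorem \ref{thm_main}, gives the trend for every $H$. If the initial empirical measures converge, then the empirical measure of $X^N(t)$ converges in probability, uniformly in time for the quadratic Wasserstein distance, in each of the following cases.
\begin{itemize}
\item If $H<3/4$ and $\varepsilon_N\sim\varepsilon N^{2H-1}$ with $\varepsilon>0$, the limit solves (\ref{pme}) with $a=\kappa\varepsilon^{1/H}$. For $H<1/2$, the noise tends to zero and still produces a porous medium equation. For $1/2<H<3/4$, (\ref{pme}) is a fast diffusion equation.
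\item If $H=3/4$ and $\varepsilon_N\sim\sqrt N(a/\kappa_N)^{3/4}$ with $a>0$, the limit solves (\ref{pme}) with $m=1/3$.
\item If $H>3/4$ and $\varepsilon_N=o(\sqrt N)$, the limit is given by the noiseless sweeping process.
\end{itemize}
The limit initial measure is arbitrary: atoms and empty regions are allowed. The condition $\varepsilon_N=o(\sqrt N)$ holds in all three cases. It says that the noise acting on the centre of mass is small. We do not obtain a rate in Theorem \ref{thm_main}, the value of $\kappa$ for $H\ne1/2$, or the exact power of the logarithm at $H=3/4$.

For $H=1/2$, the particles are distributed as ranked independent diffusions and (\ref{pme}) is linear. This case goes back to Harris \cite{Ha} and Rost \cite{R}. For $H\ne1/2$, each particle carries the memory of its own noise, so labels cannot be exchanged at collisions. The system is not Markovian and no explicit invariant measure is available, which rules out a direct use of the methods of Guo et al. \cite{GPV} or Funaki and Spohn \cite{FS}. The closest work in spirit is Cardaliaguet et al. \cite{CDS}, where a scaling limit is obtained without Gibbs measures, for Brownian noise and a uniformly elliptic interaction. Nonlinear diffusions have been derived from several Markovian particle systems, in which the exponent is set by the interaction or the jump rates (see Oelschl\"ager \cite{O}, Gon\c calves et al. \cite{GLT,GNS}). Here the interaction is the same for all $m$, and the exponent comes from the noise. In physics, see Vojta et al. \cite{V} for one reflected fractional particle, and Akintunde et al. \cite{A} for active particles in single file. We know of no earlier hydrodynamic limit for colliding fractional Brownian motions with $H\ne1/2$.

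The proof starts from a dual formula, which writes the reflection term on a ring as a supremum of affine functionals of the noise. The Gaussian Poincar\'e inequality then shows that this term is almost deterministic, and the stationarity of the increments shows that it is almost linear in time. The solutions on the ring serve as correctors in the perturbed test function method of Evans \cite{E}. Finally, the monotonicity of the normal cone carries the result from regular profiles to general ones.

Section \ref{sec_prelim} sets up the particle system and the limit equation. Section \ref{sec_ring} studies the pressure. Section \ref{sec_trend} proves the convergence to the trend and identifies the limit of the estimator of \cite{M}.

\medskip\noindent\textbf{Notations and basic properties:}
\begin{enumerate}
\item $\|.\|$ and $\langle.,.\rangle$ are the norm and scalar product of $\LL:=L^2(]0,1[)$, and $W^{1,2}$ is the Sobolev space on $]0,1[$. We set $y_i:=i/N$ and identify $x\in\R^N$ with the function equal to $x_i$ on $]y_{i-1},y_i]$.
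\item $\mathcal C(t)\subset\LL$ is the set of nondecreasing functions with values in $[\bl(t),\bu(t)]$. These are the quantile functions of the probability measures on this interval, and $\|.\|$ induces the quadratic Wasserstein distance. The measure associated with $x\in C_N(t)$ is its empirical measure.
\item $\Z_N:=\Z/N\Z$, $\nabla z_i:=z_{i+1}-z_i$, $\Delta z_i:=z_{i+1}-2z_i+z_{i-1}$ and $\osc z:=\max z-\min z$. For $z:\Z_N\to\R$ and $p:\Z_N\to\R_+$,
\begin{equation}\label{slope}
\Delta z\le p\ \text{ or }\ \Delta z\ge-p\quad\Longrightarrow\quad\max_i|\nabla z_i|\le\sum_ip_i.
\end{equation}
Indeed, $\nabla z$ has sum zero and oscillation at most $\sum_ip_i$.
\item $\cc$ is a positive constant which may change from line to line. It never depends on $N$ or on an approximation index. In Section \ref{sec_ring}, it depends only on $H$.
\end{enumerate}

\section{Preliminaries}\label{sec_prelim}
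The following assumption is in force throughout the paper.

\begin{assumption}\label{ass_data}
The functions $b$, $\bl$ and $\bu$ are Lipschitz continuous, and $w:=\bu-\bl$ is positive on $[0,T]$.
\end{assumption}

The sets $C_N(t)$ are compact and convex, have a nonempty interior and move continuously. So the Skorokhod problem in $C_N$ has a unique solution for every continuous input, and this solution depends continuously on the input (see Castaing et al. \cite{CMR}, Section 2.1). Let $Z$ be the solution with initial value $Z(0)\in C_N(0)$ and input $\int_0^.f(s)ds+\varepsilon_NB$, where $f$ is integrable. At each point of $C_N(t)$, the normals of the active constraints are linearly independent. Therefore
\begin{equation}\label{particles}
Z_i(t)=Z_i(0)+\int_0^tf_i(s)ds+\varepsilon_NB_i(t)+L_{i-1}(t)-L_i(t),\qquad i\in\llbracket1,N\rrbracket,
\end{equation}
where $L_0,\dots,L_N$ are continuous, nondecreasing and start from $0$. The function $L_i$ increases only when the gap $G_i:=Z_{i+1}-Z_i\ge0$ vanishes, with $Z_0:=\bl$ and $Z_{N+1}:=\bu$. If $Z'$ is the solution for another drift $f'$ and the same noise, the monotonicity of the normal cone gives
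\begin{equation}\label{contraction}
\|Z(t)-Z'(t)\|^2\le\|Z(0)-Z'(0)\|^2+2\int_0^t\langle Z-Z',f-f'\rangle(s)ds.
\end{equation}
By (\ref{contraction}) and Picard's iteration, Problem (\ref{main}) has a unique solution for every $H$.

We write (\ref{pme}) in terms of quantile functions, as in the theory of Wasserstein gradient flows \cite{AGS}. For $z\in\mathcal C(t)$, let $F_z(\xi)$ be the Lebesgue measure of $\{z\le\xi\}$, and let $D_tz$ be the image under $F_z$ of the Lebesgue measure on $[\bl(t),\bu(t)]$. This is the Stieltjes measure of $z$ on $[0,1]$, with the two gaps at the walls counted as atoms at $0$ and $1$. By Fubini's theorem,
\begin{equation}\label{ibp}
\int_{[0,1]}Q\,dD_tz=Q(1)\bu(t)-Q(0)\bl(t)-\langle z,\partial_yQ\rangle,\qquad Q\in W^{1,2}.
\end{equation}

\begin{definition}\label{def_trend}
Let $x_0\in\mathcal C(0)$. A trend of coefficient $a>0$ is a continuous map $x:[0,T]\to\LL$ such that $x(0)=x_0$, $x(t)\in\mathcal C(t)$ for every $t$, and the following holds. There is $P\ge0$ such that $x\in W^{1,2}([\delta,T],\LL)$ and $P\in L^2([\delta,T],W^{1,2})$ for every $\delta>0$, and for almost every $t$,
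\begin{equation}\label{lagrange}
\partial_tx=b(x)-a\,\partial_yP,\qquad P(t)^{1/m}D_tx(t)=dy\ \text{ on }[0,1].
\end{equation}
The trend of coefficient $0$ is the map $x$ such that, for each $y$, $x(.,y)$ is the Lipschitz solution to the noiseless problem $b(x)-\partial_tx\in\mathcal N_{[\bl(t),\bu(t)]}(x)$, $x(0,y)=x_0(y)$.
\end{definition}

Let us check that (\ref{lagrange}) gives (\ref{pme}). Put $F:=F_{x(t)}$ and $\rho(t,\xi):=P(t,F(\xi))^{1/m}$. One has $x(t,F(\xi))=\xi$ unless $F(\xi)$ is an atom of $D_tx(t)$, and $P(t)$ vanishes at the atoms. So the second identity in (\ref{lagrange}) shows that $\rho(t,.)$ is the density of the measure with quantile function $x(t)$. By the first identity and Fubini's theorem, for every $\varphi\in C^2(\R)$,
\[
\frac d{dt}\int\varphi\rho\,d\xi=\int(b\varphi'\rho+a\varphi''\rho^m)d\xi-a\big[\varphi'\rho^m\big]_{\bl(t)}^{\bu(t)}.
\]
This is the weak form of (\ref{pme}) with no flux through the moving walls.

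A function $\bar x$ on $[0,T]\times[0,1]$ is called a \emph{regular profile} if $\bar x$ and all its derivatives in $y$ are Lipschitz continuous, $\partial_y\bar x>0$, $\bar x(.,0)=\bl$ and $\bar x(.,1)=\bu$. Given $a\ge0$, the force which sustains it is
\[
f[\bar x]:=\partial_t\bar x+a\,\partial_y\big((\partial_y\bar x)^{-m}\big).
\]

\begin{proposition}\label{prop_pde}
For every $a\ge0$ and $x_0\in\mathcal C(0)$, there is a unique trend $x$. Moreover, there are regular profiles $x_n$ and a bounded function $f$ such that $x_n\to x$ in $C^0([0,T],\LL)$, $f[x_n]\to f$ in $L^1([0,T],\LL)$, and for almost every $t$,
\begin{equation}\label{sign}
\langle z-x(t),b(x(t))-f(t)\rangle\le0\ ;\ \forall z\in\mathcal C(t).
\end{equation}
\end{proposition}

\begin{proof}
Let $a=0$. The noiseless problem has a unique solution, Lipschitz continuous in $t$ uniformly in $y$ (see \cite{M}, Section 2). By uniqueness, it is nondecreasing in $y$. Inequality (\ref{sign}) holds with $f:=\partial_tx$. Replace $z:=(x-\bl)/w$ by $0$ for $y<1/n$ and by $1$ for $y>1-1/n$, and convolve in $y$ with a smooth probability density supported in $[-1/n,1/n]$. If $z_n$ is the result, then $x_n:=\bl+w((1-1/n)z_n+y/n)$ is a regular profile, and $x_n\to x$ in $W^{1,2}([0,T],\LL)$.

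Now let $a>0$. We will take $f:=b(x)$.
\begin{itemize}
\item \emph{Uniqueness.} Suppose that $(z,P)$ and $(\tilde z,\tilde P)$ satisfy the second identity in (\ref{lagrange}) at time $t$. Write $D_tz=v\,dy+\mu$ with $\mu$ singular. Then $P=v^{-m}$ almost everywhere and $P=0$ $\mu$-almost everywhere, and likewise for $\tilde z$. By (\ref{ibp}),
\begin{equation}\label{monotone}
\begin{split}
\langle z-\tilde z,\partial_y(P-\tilde P)\rangle={}&-\int_0^1(v^{-m}-\tilde v^{-m})(v-\tilde v)dy\\
&+\int\tilde Pd\mu+\int Pd\tilde\mu\ge0.
\end{split}
\end{equation}
Gronwall's lemma on $[\delta,T]$, with $\delta\to0$, gives uniqueness.

\item \emph{Approximation.} With $x=\bl+wz$ and the new time $s(t):=a\int_0^tw^{-1-m}$, the equation reads
\[
\partial_sz=\beta(s,z)-\partial_y\big((\partial_yz)^{-m}\big),\quad\beta:=\frac{w^m}a\big(b(\bl+wz)-\dot\bl-\dot wz\big).
\]
The function $\beta$ is bounded and uniformly Lipschitz continuous in $z\in[0,1]$. Take smooth and uniformly bounded functions $\beta_n$, vanishing near $z=0$ and $z=1$, such that $\sup_{1/n\le z\le1-1/n}|\beta_n-\beta|\to0$ in $L^1(ds)$. Take smooth positive probability densities $q_n(0,.)$ on $[0,1]$, constant near $0$ and $1$, whose quantile functions tend to $(x_0-\bl(0))/w(0)$ in $\LL$. Consider
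\[
\partial_sq_n=\partial_z^2(q_n^m)-\partial_z(\beta_nq_n),\qquad\partial_zq_n(.,0)=\partial_zq_n(.,1)=0.
\]
Extending $q_n$ evenly and $\beta_n$ oddly gives a periodic problem with smooth data. The maximum principle keeps $q_n$ between two positive constants, which depend on $n$. The problem is thus uniformly parabolic and has a smooth solution (see \cite{LSU}, Chapter V). Its quantile function $z_n$ satisfies $\partial_sz_n=\beta_n(s,z_n)-\partial_yQ_n$, where $Q_n:=(\partial_yz_n)^{-m}=q_n(s,z_n)^m$. Hence $x_n(t):=\bl(t)+w(t)z_n(s(t))$ is a regular profile, and
\[
f[x_n]-b(x_n)=aw^{-m}(\beta_n-\beta)(s,z_n).
\]

\item \emph{Energy estimate.} Put $I_n:=\|\partial_yQ_n\|^2$ and $\mathcal E_n:=\int(q_n^m-q_n)dz/(m-1)$, read as $\int q_n\log q_n\,dz$ if $m=1$. Since $q_n(s,.)$ takes the value $1$, $\sup_yQ_n\le1+\sqrt{I_n}$. So $0\le\mathcal E_n\le\cc(1+\sqrt{I_n})$. Moreover,
\[
\mathcal E_n'=-I_n+\langle\beta_n(s,z_n),\partial_yQ_n\rangle\le-I_n/2+\cc.
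\]
Thus $(s^2\mathcal E_n)'\le-s^2I_n/4+\cc$, and $\int s^2I_n(s)ds\le\cc$.

\item \emph{Convergence.} The mass of $q_n$ outside $[1/n,1-1/n]$ is at most $2(1+\sqrt{I_n})^{1/m}/n$, which tends to $0$ in measure. So $f[x_n]-b(x_n)\to0$ in $L^1([0,T],\LL)$. By (\ref{monotone}) and Gronwall's lemma, $x_n$ has a limit $x$ in $C^0([0,T],\LL)$, and then $f[x_n]\to b(x)$.

The functions $P_n:=(\partial_yx_n)^{-m}$ are bounded in $L^2([\delta,T],W^{1,2})$. By Fatou's lemma and the compact embedding of $W^{1,2}$ in $C^0([0,1])$, for almost every $t$ the sequence $P_n(t)$ has a cluster point $P(t)$ for the uniform norm. By (\ref{ibp}), $D_tx_n(t)\to D_tx(t)$ weakly. So $P(t)^{1/m}D_tx(t)=dy$, and this identity determines $P(t)$. Consequently, for every $K>0$ and almost every $t$,
\[
\mathbf 1_{\|P_n(t)\|_{W^{1,2}}\le K}\,\sup_y|P_n(t,y)-P(t,y)|\longrightarrow0.
\]
With Markov's inequality, this gives $P_n\to P$ in measure, hence weakly in $L^2([\delta,T],W^{1,2})$. Letting $n\to\infty$ in $\partial_tx_n=f[x_n]-a\partial_yP_n$ gives (\ref{lagrange}).\qedhere
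\end{itemize}
\end{proof}

\section{Convergence of the pressure}\label{sec_ring}
In this section, the walls and the drift are removed, and the particles are placed on a ring. Let $h:\R_+\to\R^{\Z_N}$ be continuous, with $h(0)\ge0$ and $\sum_ih_i(t)=Nr$ for a constant $r>0$. It represents the gaps in the absence of reflection. The \emph{ring problem} is to find continuous nondecreasing functions $(\Lambda_i)_{i\in\Z_N}$, starting from $0$, such that
\begin{equation}\label{ring}
g:=h-\Delta\Lambda\ge0\qquad\text{and}\qquad\int g_i\,d\Lambda_i=0\ ;\ \forall i\in\Z_N.
\end{equation}
Write $h=r+\nabla\omega$. Then (\ref{ring}) is the Skorokhod problem with input $\omega$ in the convex set $\{z:r+\nabla z\ge0\}$. This set has a nonempty interior, and at each point its active normals are linearly independent. So a solution $\Lambda[h]$ exists by Tanaka \cite{T}.

The first lemma is the linear programming dual of the classical minimality property of the regulator (see Harrison and Reiman \cite{HR}). For a nonnegative measure $\nu$ with finite support in $\Z_N\times[0,t]$, let $|\nu|$ be its mass and put $\bar\nu_j(s):=\nu(\{j\}\times[s,t])$. Let $\mathcal A(i,t)$ be the set of such measures which satisfy
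\[
\mathbf 1_{j=i}+\Delta\bar\nu_j(s)\ge0\ ;\ \forall(j,s)\in\Z_N\times[0,t].
\]
For each $s$, the left-hand side is then a probability vector.

\begin{lemma}\label{lem_dual}
For every $i$ and $t$,
\begin{equation}\label{dual}
\Lambda_i[h](t)=\sup_{\nu\in\mathcal A(i,t)}\Big(-\int h\,d\nu\Big).
\end{equation}
Moreover, $\Lambda[h](t)\le\Lambda'(t)$ for every continuous nondecreasing $\Lambda'$ such that $\Lambda'(0)=0$ and $h-\Delta\Lambda'\ge0$ on $[0,t]$.
\end{lemma}

\begin{proof}
Let $V_i(t)$ be the supremum and $\Lambda:=\Lambda[h]$. For $\nu\in\mathcal A(i,t)$,
\[
-\int h\,d\nu\le-\int\Delta\Lambda'd\nu=-\sum_j\int_0^t\Delta\bar\nu_j(s)d\Lambda_j'(s)\le\Lambda_i'(t).
\]
So $0\le V\le\Lambda'$, and in particular $V\le\Lambda$. It remains to prove that $\Lambda\le V$.

The function $V_i$ is nondecreasing. Rescaling time shows that it is a supremum of continuous functions on $]0,\infty[$, so it is lower semicontinuous. If $\nu^\pm\in\mathcal A(i\pm1,t)$, then $(\delta_{(i,t)}+\nu^++\nu^-)/2\in\mathcal A(i,t)$. This gives $h-\Delta V\ge0$.

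Assume that $\Lambda-V$ has a positive maximum on $\Z_N\times[0,t]$. Let $s>0$ be the first time at which it is reached, and $J$ the set of maximizing sites at that time. For $j\in J$ and $s'<s$, one has $\Lambda_j(s')<\Lambda_j(s)$, so $g_j(s)=0$. Since $\sum_jg_j>0$, $J\ne\Z_N$. At a site $j\in J$ with a neighbour outside $J$, $\Delta(\Lambda-V)_j(s)<0$. Then $g_j(s)>(h-\Delta V)_j(s)\ge0$, a contradiction.
\end{proof}

Index $B_1,\dots,B_N$ by $\Z_N$ and put $\Lambda^N:=\Lambda[1+\nabla B]$. Its law is invariant under rotations of the ring. By (\ref{dual}) and self-similarity, for $r,\alpha>0$,
\begin{equation}\label{scaling}
\Lambda[r+\alpha\nabla B](.)\ \text{ has the law of }\ r\Lambda^N\big((\alpha/r)^{1/H}\,.\big).
\end{equation}
Define
\[
A_N(t):=\E(\Lambda^N_0(t)),\qquad S_i:=\sum_{j=1}^iB_j-\frac iN\sum_{j=1}^NB_j,\qquad R:=\Lambda^N-S-A_N.
\]
Since $\Delta S=\nabla B$, the gaps are $g=1-\Delta R\ge0$. By (\ref{slope}),
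\begin{equation}\label{lipR}
|\nabla R|\le N\qquad\text{and}\qquad\osc R\le N^2.
\end{equation}

\begin{lemma}\label{lem_kappa}
The variables $\Lambda^N_i(t)$ have moments of all orders, and the pressure
\[
\kappa_N:=\lim_{t\to\infty}A_N(t)/t
\]
exists in $[6^{-1/H},\infty[$. For every $t$,
\begin{equation}\label{additive}
|A_N(t)-\kappa_Nt|\le\E(\osc R(t))\le N^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the largest $H/2$-H\"older constant of the $S_i$ on $[0,t]$. Put $\delta:=(4\mathcal H)^{-2/H}$ and $\tilde S(s):=\delta^{-1}\int_{s-\delta}^sS(s'\vee0)ds'$. On $[0,t]$, $|S-\tilde S|\le1/4$ and $\tilde S$ is $1/(4\delta)$-Lipschitz. Lemma \ref{lem_dual} with $\Lambda'(s):=\tilde S(s)+s/(4\delta)$ gives $\Lambda_i^N(t)\le t/(2\delta)$, which has all its moments.

Fix $s$. The process $\Lambda^N(s+.)-\Lambda^N(s)$ solves the ring problem for $\tilde h-\Delta R(s)$, where $\tilde h:=1+\nabla(B(s+.)-B(s))$. For $\nu\in\mathcal A(i,t)$,
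\[
\Big|\sum_j\Delta R_j(s)\bar\nu_j(0)\Big|=\Big|\sum_jR_j(s)\big(\mathbf 1_{j=i}+\Delta\bar\nu_j(0)\big)-R_i(s)\Big|\le\osc R(s).
\]
Since $\tilde h$ has the law of $1+\nabla B$, (\ref{dual}) gives
\[
|A_N(s+t)-A_N(s)-A_N(t)|\le\E(\osc R(s)).
\]
So $A_N+N^2$ is subadditive, and $\kappa_N$ exists and is finite. By induction, $|A_N(ks)-kA_N(s)|\le k\E(\osc R(s))$. Dividing by $k$ and letting $k\to\infty$ gives (\ref{additive}).

Finally, take the increment of $\nabla B_0=g_0-1+\Delta\Lambda_0^N$ over $[s,s+t]$, with $t^H=6$. As $\E(g_0)=1$ by rotation invariance,
\[
6\le\frac2{\sqrt\pi}t^H=\E|\nabla B_0(s+t)-\nabla B_0(s)|\le2+4(A_N(s+t)-A_N(s)).
\]
This holds for every $s$, so $\kappa_N\ge1/t$.
\end{proof}

The next estimate says that the reflection term is close to $\kappa_Nt$ at all sites simultaneously. It requires no upper bound on $\kappa_N$.

\begin{proposition}\label{prop_flat}
For every $K\ge1$, there is a constant $\cc_K$, depending only on $H$ and $K$, such that if $\kappa_Nt\le KN^2$ and $N^{-3/2}t^H+N^{-1/2}\le\sigma\le1$, then
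\[
\E\Big(\max_i|\Lambda_i^N(t)-\kappa_Nt|\Big)\le\cc_KN^2\sqrt\sigma.
\]
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{variance}
\Var(\Lambda_i^N(t))\le\cc_KN^4\sigma^2.
\end{equation}
By (\ref{dual}), $\Lambda_i^N(t)=\sup_\nu(\Xi(\nu)-|\nu|)$, where
\[
\Xi(\nu):=-\int\nabla B\,d\nu=\sum_j\int_0^t\phi_j\,dB_j,\qquad\phi_j:=\bar\nu_j-\bar\nu_{j-1}.
\]
The $\phi_j$ are step functions, and $|\phi_j|\le1$ by (\ref{slope}). Put $\mathsf v(\nu):=\Var(\Xi(\nu))$. By separability, $\Lambda_i^N(t)$ is the increasing limit, almost surely and in mean square, of maxima over deterministic finite families containing $\nu=0$. By the Gaussian Poincar\'e inequality, the variance of such a maximum is at most $\E(\mathsf v(\nu^*))$, where $\nu^*$ is a maximizer.
\begin{itemize}
\item If $H\ge1/2$, the increments of $B_j$ are nonnegatively correlated. So $\mathsf v(\nu)\le Nt^{2H}\le N^4\sigma^2$.
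\item If $H<1/2$, increments over disjoint intervals are negatively correlated. The sum of the increments of $B_j$ over $k$ disjoint subintervals of $[0,t]$ thus has variance at most $k^{1-2H}t^{2H}$. Write
\[
\phi_j=\int_{-1}^1\sign(\lambda)\mathbf 1_{\phi_j/\lambda>1}\,d\lambda,
\]
and let $k_j(\lambda)$ be the number of connected components of $\{\phi_j/\lambda>1\}$ in $]0,t]$. The integral of $k_j$ is half the total variation of $\phi_j\mathbf 1_{]0,t]}$, so $\sum_j\int k_j\le2|\nu|$. By the Cauchy-Schwarz and H\"older inequalities,
\[
\mathsf v(\nu)\le2t^{2H}\sum_j\int_{-1}^1k_j(\lambda)^{1-2H}d\lambda\le4(Nt)^{2H}|\nu|^{1-2H}.
\]
Since $\Xi(\nu^*)\ge|\nu^*|$, one has $|\nu^*|/2\le\Xi(\nu^*)-|\nu^*|/2\le\Lambda_i[1/2+\nabla B](t)$. By (\ref{scaling}) and (\ref{additive}), $\E|\nu^*|\le A_N(2^{1/H}t)\le\cc_KN^2$. Also $t\le6^{1/H}KN^2$. By Jensen's inequality,
\[
\E(\mathsf v(\nu^*))\le\cc_KN^{2+2H}\le\cc_KN^3\le\cc_KN^4\sigma^2.
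\]
\end{itemize}
This proves (\ref{variance}). By Doob's inequality in the index $i$, $\E(\max_i|S_i(t)|)\le\cc\sqrt Nt^H\le\cc N^2\sigma$. Hence $\E|R_i(t)|\le\cc_KN^2\sigma$. Averaging over $k\le N$ consecutive sites and using (\ref{lipR}),
\[
\max_i|R_i(t)|\le kN+\frac1k\sum_j|R_j(t)|.
\]
With $k:=\lceil N\sqrt\sigma\rceil$, this gives $\E(\max_i|R_i(t)|)\le\cc_KN^2\sqrt\sigma$. Since $\Lambda^N=R+S+A_N$, the first inequality in (\ref{additive}) ends the proof.
\end{proof}

We can now compare rings of different sizes.

\begin{lemma}\label{lem_doubling}
Put $\sigma_N:=N^{2H-3/2}\kappa_N^{-H}+N^{-1/2}$. For every $M\ge3$ such that $N/2\le M\le2N$,
\[
\kappa_M\ge(1-\cc\,\sigma_N^{1/4})\kappa_N.
\]
\end{lemma}

\begin{proof}
We may assume that $\kappa_M\le\kappa_N$ and $\sigma_N\le1/3$. Put $n:=\lfloor N/4\rfloor$, $\eta:=\sigma_N^{1/4}$ and $t:=\eta n^2/(2\kappa_N)$. Build $\Lambda:=\Lambda[1+2\eta+\nabla B]$ on $\Z_N$ and $\Lambda':=\Lambda^M$ on $\Z_M$ from the same sequence $B_1,B_2,\dots$, and let $g$ and $g'$ be their gaps. By Proposition \ref{prop_flat} and (\ref{scaling}), the variable
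\[
\mathcal R:=\max_i|\Lambda_i(t)-(1+2\eta)^{-m}\kappa_Nt|+\max_i|\Lambda_i'(t)-\kappa_Mt|
\]
satisfies $\E(\mathcal R)\le\cc N^2\eta^2$. On $\llbracket0,2n\rrbracket\times[0,t]$, consider
\[
\Gamma_i(s):=\Lambda_i(s)-\Lambda_i'(s)-\eta(i-n)^2/2.
\]
Suppose that its maximum is positive, and is first reached at time $s$, at a site $j$. Then $g_j(s)=0$, as in the proof of Lemma \ref{lem_dual}. If $0<j<2n$, the two rings have the same noise at $j$, so $g_j(s)=g'_j(s)+\eta-\Delta\Gamma_j(s)>0$. Hence $j\in\{0,2n\}$, and the maximum is at most $\Lambda_j(t)-\kappa_Nt\le\mathcal R$. In all cases $\Gamma_n(t)\le\mathcal R$, and therefore
\[
\big((1+2\eta)^{-m}\kappa_N-\kappa_M\big)t\le2\mathcal R.
\]
Take expectations and divide by $\kappa_Nt=\eta n^2/2$.
\end{proof}

\begin{theorem}\label{thm_pressure}
There is $\cc\ge1$, depending only on $H$, such that:
\begin{enumerate}
\item If $H<3/4$, then $\kappa_N$ converges to some $\kappa\in\,]0,\infty[$.
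\item If $H=3/4$, then $\cc^{-1}(\log N)^{2/3}\le\kappa_N\le\cc(\log N)^{16/3}$.
\item If $H>3/4$, then $\cc^{-1}N^{2-3/(2H)}\le\kappa_N\le\cc N^{2-3/(2H)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
It is enough to consider large $N$.

\smallskip\noindent\emph{Convergence.} If $H<3/4$, the lower bound of Lemma \ref{lem_kappa} gives $\sigma_N^{1/4}\le\cc N^{-\delta}$ for some $\delta>0$. Lemma \ref{lem_doubling}, used in both directions, yields $|\log\kappa_M-\log\kappa_N|\le\cc N^{-\delta}$ for $N\le M\le2N$. These bounds are summable over dyadic $N$, so $\log\kappa_N$ is a Cauchy sequence.

\smallskip\noindent\emph{Upper bounds.} Take $M:=\lceil N/2\rceil$. If $H=3/4$, Lemma \ref{lem_doubling} gives
\[
\kappa_M^{3/16}\ge(1-\cc N^{-1/8})\kappa_N^{3/16}-\cc.
\]
By iteration, $\kappa_N^{3/16}\le\cc\log N$. If $H>3/4$, put $k_N:=\kappa_NN^{3/(2H)-2}$, so that $\sigma_N=k_N^{-H}+N^{-1/2}$. Since $2-3/(2H)>0$, Lemma \ref{lem_doubling} gives $k_M\ge k_N$ as soon as $N$ and $k_N$ both exceed a constant. So $(k_N)$ is bounded.

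\smallskip\noindent\emph{Lower bounds.} Fix $\theta>0$. For a smooth function $U(y,s)$ with compact support in $]0,1[^2$, put
\[
\zeta(U):=\sum_j\int_0^\theta U(y_j,t/\theta)\,d\nabla B_j(t),
\]
where the integrals are defined pathwise, by parts. Assume that $|\partial_y^2U|\le1$ and $|\partial_sU|\le1$. Substitute $\nabla B=g-1+\Delta\Lambda^N$, integrate by parts in time in the first term and sum by parts in the last one. Since $g\ge0$ and $\sum_jg_j=N$, we get $N^2\zeta(U)\le N^3+\sum_j\Lambda_j^N(\theta)$. This holds pathwise, so $U$ may be chosen at random in a finite family. By (\ref{additive}),
\begin{equation}\label{test}
\kappa_N\theta\ge N\E(\zeta(U))-2N^2.
\end{equation}
Fix a nonzero smooth $\psi$ with compact support in $]0,1[$, and put $\varphi(y,s):=\psi(y)\psi(s)$. Let $\mathcal Q_k$ be the partition of the unit square into $8^k$ boxes of size $2^{-k}\times4^{-k}$, and let $\varphi_Q$ be the affine transport of $\varphi$ to $Q\in\mathcal Q_k$. For $2^k\le\sqrt N$, summation by parts, independence and self-similarity show that the centred Gaussian variable $\zeta(\varphi_Q)$ has a standard deviation comparable to
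\[
s_k:=(2^k/N)^{1/2}(4^{-k}\theta)^H.
\]

If $H>3/4$, take $U:=\cc\sign(\zeta(\varphi))\varphi$ with $\cc$ small. Then $\kappa_N\theta\ge\cc\sqrt N\theta^H-2N^2$. Taking for $\theta^H$ a large multiple of $N^{3/2}$ gives the lower bound in (3).

If $H=3/4$, all scales contribute equally. We combine them by the stopping argument of Ajtai et al. \cite{AKT}. Put $n:=\lfloor\log_4N\rfloor$ and $\alpha:=\delta/\sqrt n$, where $\delta>0$ is a small constant. Define $U:=U_1+\dots+U_n$ recursively by
\[
U_k:=\alpha4^{-k}\sum_{Q\in\mathcal Q_k}\epsilon_Q\varphi_Q,\qquad W_k:=(\partial_y^2U_k,\partial_sU_k),
\]
where $\epsilon_Q:=\sign\zeta(\varphi_Q)$ if $\sup_Q|W_1+\dots+W_{k-1}|\le1/2$. Otherwise, $\epsilon_Q:=0$ and $Q$ is called stopped. Since $|W_k|\le\cc\alpha$, all the partial sums of the $W_k$ are bounded by $1/2+\cc\alpha\le1$. So (\ref{test}) applies.

Fix the noise, and regard the square with the Lebesgue measure as a probability space. Let $\Pi_k$ be the conditional expectation given $\mathcal Q_k$. One has $\Pi_kW_k=0$, and the oscillation of $W_k$ on a box of $\mathcal Q_{k+j}$ is at most $\cc\alpha2^{-j}$. In the expansion $W_k=\sum_{j\ge1}(\Pi_{k+j}-\Pi_{k+j-1})W_k$, the terms with a given $j$ are thus martingale differences in $k$, bounded by $\cc\alpha2^{-j}$. By Doob's inequality, $\max_k|W_1+\dots+W_k|$ has $L^2$-norm at most $\cc\delta$. On a stopped box of $\mathcal Q_k$, $|W_1+\dots+W_{k-1}|\ge1/2-\cc\alpha\ge1/4$ everywhere. So at most $\cc\delta^28^k$ boxes of $\mathcal Q_k$ are stopped, whatever the noise. By the Cauchy-Schwarz inequality,
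\[
\E\sum_{Q\in\mathcal Q_k}\epsilon_Q\zeta(\varphi_Q)\ge\sum_{Q\in\mathcal Q_k}\E|\zeta(\varphi_Q)|-\Big(\cc\delta^28^k\sum_{Q\in\mathcal Q_k}\E(\zeta(\varphi_Q)^2)\Big)^{1/2}.
\]
For $\delta$ small, this is at least $\cc8^ks_k=\cc4^kN^{-1/2}\theta^{3/4}$. Hence $\kappa_N\theta\ge\cc\sqrt{nN}\theta^{3/4}-2N^2$. Taking for $\theta$ a large multiple of $N^2n^{-2/3}$ gives the lower bound in (2).
\end{proof}

For $H=1/2$, the pressure can be computed. Put $d_i:=B_i+\Lambda^N_{i-1}-\Lambda_i^N$ and let $\bar d$ be the mean of the $d_i$. It\^o's formula for the bounded process $\sum_i(d_i-\bar d)^2$ gives $\kappa_N=(N-1)/(2N)$. So $\kappa=1/2$, in agreement with the heat equation.

\section{Convergence to the trend}\label{sec_trend}
We return to Problem (\ref{main}), with the following condition on the noise.

\begin{assumption}\label{ass_noise}
As $N\to\infty$, $\varepsilon_N=o(\sqrt N)$ and $a_N:=\kappa_N(\varepsilon_NN^{1-2H})^{1/H}$ converges to some $a\in[0,\infty[$.
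\end{assumption}

By L\'evy's inequality in $C^0([0,T])$ and the first part of this assumption,
\begin{equation}\label{sums}
\E\Big(\max_{i\le N}\sup_{t\le T}\frac{\varepsilon_N}N\Big|\sum_{j=1}^iB_j(t)\Big|\Big)\le\cc\frac{\varepsilon_N}{\sqrt N}\longrightarrow0.
\end{equation}
For $r>0$, let $g^r$ be the gaps of the ring problem for $r+N\varepsilon_N\nabla B$, where $B$ is the noise of (\ref{main}). Define
\begin{gather*}
\lambda^r:=N^{-2}\Lambda[r+N\varepsilon_N\nabla B],\qquad e_i^r(t):=\lambda_i^r(t)-ar^{-m}t,\\
d_i^r:=\varepsilon_NB_i+N(e_{i-1}^r-e_i^r).
\end{gather*}
Thus $d_i^r$ is the displacement of the $i$-th particle on a ring of length $r$, and $g^r=r+N\nabla d^r$.

\begin{lemma}\label{lem_corrector}
Under Assumption \ref{ass_noise}, for every $r>0$, $\max_i\sup_{t\le T}(|e_i^r(t)|+|d_i^r(t)|)$ tends to $0$ in probability.
\end{lemma}

\begin{proof}
Fix $t$ and put $\theta:=(N\varepsilon_N/r)^{1/H}t$. Then $r\kappa_N\theta/N^2=a_Nr^{-m}t$, and $N^{-3/2}\theta^H\to0$. By (\ref{scaling}) and Proposition \ref{prop_flat}, $\max_i|e_i^r(t)|\to0$ in probability. The convergence is uniform on $[0,T]$, because the $\lambda_i^r$ are nondecreasing and their limit is continuous.

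Fix $\delta\in\,]0,1[$. By (\ref{sums}) and the first part of the proof, the averages of $d^r$ over $\lfloor\delta N\rfloor$ consecutive sites tend to $0$ uniformly, in probability. Since $\nabla d^r\ge-r/N$, $d_i^r$ is at most the average over the following sites plus $r\delta$, and at least the average over the preceding sites minus $r\delta$. Let $\delta\to0$.
\end{proof}

Let $\bar x$ be a regular profile and $v:=\partial_y\bar x$. Let $Z^N$ be the solution to (\ref{particles}) with $Z_i^N(0):=\bar x(0,y_i)$ and the drift
\[
f_i^N(t):=\partial_t\bar x(t,y_i)+aN\big(v(t,y_i)^{-m}-v(t,y_{i-1})^{-m}\big).
\]
By the regularity of $\bar x$, $f^N\to f[\bar x]$ in $L^1([0,T],\LL)$.

\begin{proposition}\label{prop_regular}
Under Assumptions \ref{ass_data} and \ref{ass_noise}, $\sup_{t\le T}\|Z^N(t)-\bar x(t)\|$ tends to $0$ in probability.
\end{proposition}

\begin{proof}
Every subsequence has a further subsequence along which, almost surely, the variables in (\ref{sums}) and in Lemma \ref{lem_corrector} tend to $0$ for all rational $r>0$. We fix such a subsequence and such an outcome. The rest of the proof is deterministic.

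Let $L_i$ and $G_i$ be the reflection terms and the gaps of $Z^N$. For $i\in\llbracket0,N\rrbracket$, put
\[
e_i(t):=\frac{L_i(t)}N-a\int_0^tv(s,y_i)^{-m}ds.
\]
For any $r>0$, with $\chi:=e-e^r$ and the convention $e_0^r=e_N^r$,
\begin{equation}\label{expansion}
Z_i^N-\bar x(.,y_i)=\varepsilon_NB_i+N(e_{i-1}-e_i)=d_i^r+N(\chi_{i-1}-\chi_i).
\end{equation}

Let us prove that $e\to0$ uniformly. Fix $\eta>0$ and $\varsigma\in\{-1,1\}$. Choose $\gamma\in\,]0,\eta]$ such that $7\gamma<\min v$, and such that $a|r^{-m}-v(t,y)^{-m}|\le\eta/2$ whenever $|r-v(t,y)|\le7\gamma$. It suffices to show that the maximum of
\[
\Phi(t,i):=\varsigma e_i(t)-2\eta t-\gamma(y_i-1/2)^2
\]
on $[0,T]\times\llbracket0,N\rrbracket$ is less than $\eta$ for large $N$. Suppose not. Along a subsequence, the maximum is at least $\eta$ and is reached at $(t_N,i_N)$, with $(t_N,y_{i_N})\to(t_*,y_*)$. Choose a rational $r>0$ such that
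\begin{equation}\label{choice}
5\gamma<\varsigma(v(t_*,y_*)-r)<6\gamma.
\end{equation}
Let $(s,j)$, which depends on $N$, maximize
\[
\Psi(t,i):=\varsigma\chi_i(t)-2\eta t-\gamma(y_i-1/2)^2-\eta|t-t_N|-\gamma(y_i-y_{i_N})^2.
\]
Comparison with $(t_N,i_N)$ gives $\eta|s-t_N|+\gamma(y_j-y_{i_N})^2\le2\sup|e^r|$, so $(s,y_j)\to(t_*,y_*)$. For large $N$, $\Psi(s,j)>0$, and hence $s>0$.
\begin{itemize}
\item \emph{Maximality in time.} For $t<s$, $\varsigma(\chi_j(s)-\chi_j(t))\ge\eta(s-t)$. By the choice of $\gamma$, for $N$ large and $t$ close to $s$, the increment of $\varsigma(L_j/N-\lambda_j^r)$ over $[t,s]$ is at least $\eta(s-t)/2>0$. If $\varsigma=1$, $L_j$ increases on each such interval, so $G_j(s)=0$. If $\varsigma=-1$, the same argument gives $g_j^r(s)=0$. Gaps are nonnegative, so in both cases
\begin{equation}\label{contact}
\varsigma(NG_j(s)-g_j^r(s))\le0\qquad\text{and}\qquad\varsigma G_j(s)\le0.
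\end{equation}
\item \emph{Interior sites.} If $0<j<N$, maximality in space gives $\varsigma N^2\Delta\chi_j(s)\le4\gamma$. By (\ref{expansion}),
\[
NG_j(s)-g_j^r(s)=N(\bar x(s,y_{j+1})-\bar x(s,y_j))-r-N^2\Delta\chi_j(s).
\]
By (\ref{choice}), $\varsigma(NG_j(s)-g_j^r(s))\ge\gamma-o(1)$, which contradicts (\ref{contact}).
\item \emph{Walls.} If $j=0$, then $\Psi(s,0)\ge\Psi(s,1)$ gives $\varsigma N(\chi_0-\chi_1)(s)\ge\gamma(1-2/N)$. By (\ref{expansion}),
\[
G_0(s)=\bar x(s,y_1)-\bl(s)+d_1^r(s)+N(\chi_0-\chi_1)(s).
\]
If $j=N$, then likewise $\varsigma N(\chi_N-\chi_{N-1})(s)\ge\gamma(1-2/N)$, and
\[
G_N(s)=-d_N^r(s)+N(\chi_N-\chi_{N-1})(s).
\]
In both cases $\varsigma G_j(s)\ge\gamma-o(1)$, which contradicts (\ref{contact}).
\end{itemize}
So $e\to0$ uniformly. Put $\Gamma_i:=Z_i^N-\bar x(.,y_i)$. By (\ref{sums}) and (\ref{expansion}), the sums $\Sigma_i:=N^{-1}(\Gamma_1+\dots+\Gamma_i)$ tend to $0$ uniformly. The sequence $\Gamma$ is the difference of two nondecreasing sequences in $[\bl,\bu]$. Summation by parts then gives $\|\Gamma\|^2\le3w\max_i|\Sigma_i|$, and the result follows.
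\end{proof}

\begin{theorem}\label{thm_main}
Let $H\in\,]0,1[$. Under Assumptions \ref{ass_data} and \ref{ass_noise}, suppose that $X^N(0)\in C_N(0)$ converges in probability in $\LL$ to a deterministic $x_0$. Let $x$ be the trend of coefficient $a$ starting from $x_0$. Then
\[
\lim_{N\to\infty}\E\Big(\sup_{t\in[0,T]}\|X^N(t)-x(t)\|^2\Big)=0.
\]
\end{theorem}

\begin{proof}
Take $x_n$ and $f$ from Proposition \ref{prop_pde}, and define $Z^N$ and $f^N$ from $\bar x:=x_n$. The functions $X^N$, $Z^N$, $x$ and $f$ are uniformly bounded. By (\ref{sign}),
\[
\langle X^N-x,b(X^N)-f\rangle\le\langle X^N-x,b(X^N)-b(x)\rangle\le\cc\|X^N-x\|^2.
\]
Therefore
\[
\langle X^N-Z^N,b(X^N)-f^N\rangle\le\cc\big(\|X^N-x\|^2+\|Z^N-x\|+\|f^N-f\|\big).
\]
By (\ref{contraction}) and Gronwall's lemma,
\[
\sup_{[0,T]}\|X^N-x\|^2\le\cc\Big(\|X^N(0)-x_0\|^2+\sup_{[0,T]}\|Z^N-x\|+\int_0^T\|f^N-f\|dt\Big).
\]
By Proposition \ref{prop_regular} and bounded convergence,
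\[
\limsup_{N\to\infty}\E\Big(\sup_{[0,T]}\|X^N-x\|^2\Big)\le\cc\Big(\sup_{[0,T]}\|x_n-x\|+\int_0^T\|f[x_n]-f\|dt\Big).
\]
The right-hand side tends to $0$ as $n\to\infty$.
\end{proof}

\begin{corollary}\label{cor_regimes}
Under Assumption \ref{ass_data} and the above condition on $X^N(0)$, the conclusion of Theorem \ref{thm_main} holds in each of the following cases:
\begin{enumerate}
\item $H<3/4$, $\varepsilon_NN^{1-2H}\to\varepsilon\in[0,\infty[$ and $a=\kappa\varepsilon^{1/H}$.
\item $H=3/4$, $\varepsilon_N\kappa_N^{3/4}N^{-1/2}\to\varepsilon\in[0,\infty[$ and $a=\varepsilon^{4/3}$.
\item $H>3/4$, $\varepsilon_N=o(\sqrt N)$ and $a=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{thm_pressure} gives Assumption \ref{ass_noise}. Indeed, $2H-1<1/2$ in the first case, $\kappa_N\to\infty$ in the second, and $a_N\le\cc(\varepsilon_N/\sqrt N)^{1/H}$ in the third.
\end{proof}

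Let $K$ be a bounded probability density with compact support, let $h_N>0$, and let $\pi$ be the projection onto $[0,T]$. After exchanging its two integrals, the kernel estimator of \cite{M} applied to each coordinate reads
\[
\widehat\tau_N(t):=\int K(s)\big(X^N(\pi(t+h_Ns))-X^N(\pi(h_Ns))\big)ds.
\]

\begin{corollary}\label{cor_estimator}
Under the assumptions of Theorem \ref{thm_main}, if $h_N\to0$, then
\[
\lim_{N\to\infty}\E\Big(\sup_{t\in[0,T]}\|\widehat\tau_N(t)-(x(t)-x_0)\|^2\Big)=0.
\]
\end{corollary}

\begin{proof}
Replacing $X^N$ by $x$ changes $\widehat\tau_N$ by at most $2\sup_{[0,T]}\|X^N-x\|$, and $x$ is uniformly continuous from $[0,T]$ into $\LL$.
\end{proof}

When $a>0$, this estimator is in general not consistent for the noiseless trend. For instance, take $b=0$ and fixed walls, and start all the particles from the same interior point. The noiseless system does not move. With $H<1/2$ and the vanishing noise $\varepsilon_N=N^{2H-1}$, the limit density is the Barenblatt solution of (\ref{pme}) (see \cite{Va}) until its support reaches a wall. For $H=1/4$, it is a semicircle law whose radius is proportional to $t^{1/4}$.

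Finally, the condition $\varepsilon_N=o(\sqrt N)$ cannot be dropped from Theorem \ref{thm_main}. Adding a constant $c$ to $b$ amounts to shifting each $B_i$ by $t\mapsto ct/\varepsilon_N$. The squared Cameron-Martin norm of this shift on $[0,T]$ is a constant multiple of $c^2N/\varepsilon_N^2$ (see Norros et al. \cite{NVV}). If $\varepsilon_N/\sqrt N$ is bounded below and $X^N(0)$ is deterministic, the laws of $X^N$ for the drifts $b$ and $b+c$ are therefore contiguous. A deterministic limit would then be the same for every $c$.

\end{document}
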